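# A Short Proof of Global Convergence of the Inexact Augmented Lagrangian Method for Zero-One Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-one composite optimization problem (0/1-COP) adds to a smooth function the number of positive components of an affine map. Zhang and Xiu proved that their inexact augmented Lagrangian method (IALM) converges to a local minimizer of this problem when the smooth part is strongly convex and the data matrix has full row rank. We give a short proof from first principles. The proximal operator of the zero-one loss moves every point by a bounded amount, so the stopping criterion alone bounds the multipliers. One summation then replaces the Lyapunov descent lemma and the boundedness analysis of the original proof. A gap in the range of the same operator leaves room for only one accumulation point. The proof also allows a penalty threshold at least four times smaller, square-summable tolerances, and a smooth part that is only coercive and strictly convex.

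## 1. Introduction.

The subject of this paper is the zero-one composite optimization problem (0/1-COP)

$$\min_{w\in\mathbb R^p}\ f(w)+\lambda\|(Aw+b)_+\|_0, \tag{1}$$

which we treat in the split form

$$\min_{w\in\mathbb R^p,\,u\in\mathbb R^n}\ f(w)+\lambda\|u_+\|_0\quad\text{s.t.}\quad Aw+b=u. \tag{2}$$

Here $f$ is continuously differentiable, $\lambda>0$, $A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$, and $\|u_+\|_0$ is the number of positive components of $u$. This discontinuous term counts errors in classification and ranking models.

Augmented Lagrangian methods for nonconvex composite problems were analyzed by Li and Pong [5], Bolte et al. [2], and Boţ and Nguyen [3], among others. These authors control the multiplier steps by the primal steps and construct a decreasing merit function. Boundedness of the iterates is assumed or proved separately. The obstacle is the term $-\|z\|^2/(2\rho)$ in the natural lower bound on the augmented Lagrangian, where $z$ is the multiplier and $\rho$ the penalty parameter. Hong [4] handles it for smooth problems by a telescoping argument. For a Lipschitz loss the multipliers are bounded because they are subgradients, a fact used recently by Lin et al. [6]. The zero-one loss, however, has an unbounded subdifferential.

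Zhang and Xiu [9] introduced an inexact augmented Lagrangian method (IALM) for (2). Their main result, [9, Theorem 7], states that the whole sequence converges to a local minimizer. The proof builds a Lyapunov sequence with two auxiliary parameters. It obtains boundedness by estimating the multiplier through $\nabla f$ and absorbing $\|\nabla f\|^2$ into $f$. It then counts stationary points, applies a theorem on isolated accumulation points, and quotes an optimality theorem of Zhou et al. [12]. A journal version appeared as [10], and Zhang et al. [11] use the same Lyapunov function for a Newton variant. Our statement numbers and comparisons refer to [9].

It is natural to ask how much of this machinery the zero-one loss requires. We show that most of it can be removed.

- **The multipliers are bounded from the outset.** The stopping criterion of IALM is proximal, which is stronger than a subgradient condition. It bounds the multipliers in one line, with no assumption on $f$, $A$ or $\rho$. The corresponding bound *at stationary points* appears in [9, proof of Property 3] and [11, (11)]. Our main point is to apply it to the iterates before any descent argument.
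- **One inequality replaces three lemmas.** With bounded multipliers, summing the acceptance test gives bounded iterates and vanishing steps together. No monotone sequence is needed.
- **One comparison gives both convergence and local minimality.** The sign pattern eventually freezes, and a stationary point is strictly better than every other point with its pattern. We borrow the freezing argument from the work of Blumensath and Davies [1] and Lu [7] on iterative hard thresholding.

Section 2 records two elementary facts, and Section 3 recalls the algorithm. Section 4 proves the convergence theorems, and Section 5 specializes them to learning models. References serve only for credit, as no proof depends on a cited result.

## 2. Notations and Preliminaries.

Norms are Euclidean. For a sequence $\{x^k\}$ we write $\Delta x^k:=x^k-x^{k-1}$. For $u\in\mathbb R^n$ let $S(u):=\{i:u_i>0\}$, so that $\|u_+\|_0=|S(u)|$. Given $\rho>0$, put $\alpha:=1/\rho$ and $\tau:=\sqrt{2\lambda\alpha}$. The proximal operator of the loss is

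$$\operatorname{Prox}(s):=\operatorname*{arg\,min}_{u\in\mathbb R^n}\ \lambda\|u_+\|_0+\frac1{2\alpha}\|u-s\|^2 .$$

Its known formula [8, 12] can be arranged as follows.

**Property 1.** *We have $u\in\operatorname{Prox}(s)$ if and only if, for every $i$,*

$$\text{(a)}\ \ 0\le s_i-u_i\le\tau,\qquad \text{(b)}\ \ u_i(s_i-u_i)=0,\qquad \text{(c)}\ \ u_i\notin(0,\tau).$$

*In particular, $\operatorname{Prox}(s)$ is nonempty and finite, and the graph of $\operatorname{Prox}$ is closed.*

*Proof.* The minimization separates by components. If $s_i\le0$, the only minimizer is $s_i$. If $s_i>0$, the best positive candidate is $s_i$, with cost $\lambda=\tau^2/(2\alpha)$, and the best nonpositive candidate is $0$, with cost $s_i^2/(2\alpha)$. So $u_i$ is optimal exactly when either $u_i=s_i\notin(0,\tau)$, or $u_i=0$ and $0\le s_i\le\tau$. This is equivalent to (a)–(c), which are closed conditions. ∎

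**Definition 1** ([12]). A triplet $(w^*,u^*,z^*)$ is *P-stationary* for (2), with constant $\alpha$, if

$$\nabla f(w^*)+A^\top z^*=0,\qquad u^*\in\operatorname{Prox}(u^*+\alpha z^*),\qquad Aw^*+b=u^*. \tag{3}$$

The next lemma combines facts found in [12, Theorem 3.3] and in the proof of [9, Theorem 7].

**Lemma 1 (Comparison).** *Let $f$ be strictly convex and let $(w^*,u^*,z^*)$ be P-stationary.*

*(i) If $w\ne w^*$ and $S(Aw+b)=S(u^*)$, then $f(w)>f(w^*)$.*

*(ii) The pair $(w^*,u^*)$ is a strict local minimizer of (2).*

*Proof.* Write $u=Aw+b$.

(i) Property 1(a) and (b) give $z_i^*\ge0$ and $z_i^*u_i^*=0$ for all $i$. If $z_i^*>0$, then $i\notin S(u^*)=S(u)$, so $u_i\le0$. Hence

$$f(w)-f(w^*)>\langle\nabla f(w^*),w-w^*\rangle=-\langle z^*,u-u^*\rangle=-\langle z^*,u\rangle\ge0 .$$

(ii) For $w\neq w^*$ close to $w^*$, continuity gives $S(u)\supseteq S(u^*)$ and $f(w)>f(w^*)-\lambda$. If the two sets are equal, (i) applies. Otherwise the loss term grows by at least $\lambda$. In both cases the objective strictly increases. ∎

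The augmented Lagrangian of (2) is

$$\mathcal L_\rho(w,u,z):=f(w)+\lambda\|u_+\|_0+\langle z,Aw+b-u\rangle+\frac\rho2\|Aw+b-u\|^2 .$$

Completing the square gives

$$\mathcal L_\rho(w,u,z)\ge f(w)-\frac{\|z\|^2}{2\rho}. \tag{4}$$

## 3. Inexact Augmented Lagrangian Method for 0/1-COP.

At an iterate $(w^k,u^k,z^k,v^k)$, the method of [9] uses the following subproblem objective and its smooth part:

$$V_k(w,u):=\mathcal L_\rho(w,u,z^k)+\frac\mu2\|w-v^k\|^2,\qquad h_k(w,u):=V_k(w,u)-\lambda\|u_+\|_0 .$$

**Algorithm 1 (IALM [9]).** Choose $\mu,\rho>0$, tolerances $\epsilon_k>0$ and any $(w^0,u^0,z^0,v^0)$. For $k=0,1,\dots$, perform three steps.

1. **Primal step.** Find $(w^{k+1},u^{k+1})=(w,u)$ such that
$$\begin{gathered}V_k(w,u)\le V_k(w^k,u^k),\qquad \|\nabla_wh_k(w,u)\|\le\epsilon_k,\\ \operatorname{dist}\big(u,\operatorname{Prox}(u-\alpha\nabla_uh_k(w,u))\big)\le\epsilon_k .\end{gathered}\tag{5}$$
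2. **Multiplier step.** Set $z^{k+1}=z^k+\rho(Aw^{k+1}+b-u^{k+1})$.
3. **Lyapunov step.** Set $v^{k+1}=w^{k+1}$.

After discarding the initial point and renumbering, we may assume that $v^k=w^k$ for all $k\ge0$. The multiplier step gives

$$\nabla_uh_{k-1}(w^k,u^k)=-z^k,\qquad \nabla_wh_{k-1}(w^k,u^k)=\nabla f(w^k)+\mu\Delta w^k+A^\top z^k .$$

Thus every sequence generated by IALM satisfies, for $k\ge1$,

$$\mathcal L_\rho(w^k,u^k,z^{k-1})+\frac\mu2\|\Delta w^k\|^2\le\mathcal L_\rho(w^{k-1},u^{k-1},z^{k-1}), \tag{6}$$

$$\|\nabla f(w^k)+\mu\Delta w^k+A^\top z^k\|\le\epsilon_{k-1}, \tag{7}$$

$$\|u^k-\bar u^k\|\le\epsilon_{k-1}\quad\text{for some }\ \bar u^k\in\operatorname{Prox}(u^k+\alpha z^k), \tag{8}$$

$$u^k=Aw^k+b-\alpha\Delta z^k. \tag{9}$$

We use three assumptions from [9].

**Assumption 1.** *$\nabla f$ is Lipschitz continuous with constant $l_f$.*

**Assumption 2.** *$A$ has full row rank. Thus $\|A^\top z\|\ge\gamma\|z\|$ for all $z$, where $\gamma>0$ is the square root of the least eigenvalue of $AA^\top$.*

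**Assumption 3.** *$f$ is coercive, that is, $f(w)\to\infty$ as $\|w\|\to\infty$. In particular, $f$ is bounded below.*

**Remark 1.** The convergence theorems, here and in [9], take (5) as a hypothesis, so the inner solver plays no role in them. For completeness we check, by condensing the argument of [9], that its solver 0/1-BALM reaches (5).

Starting from $(x^0,y^0)=(w^k,u^k)$, that solver computes

$$y^{j+1}\in\operatorname{Prox}\big(y^j-\alpha\nabla_uh_k(x^j,y^j)\big),\qquad x^{j+1}\in\operatorname*{arg\,min}_x\ h_k(x,y^{j+1})+D_j(x).$$

Here $D_j(x)$ is the Bregman distance between $x$ and $x^j$ generated by $\frac12\langle x,(tI-Q_j)x\rangle-g(x)$, where $0\preceq Q_j\preceq qI$, $\nabla g$ is $l_g$-Lipschitz, and $\zeta:=t-q-l_g>0$. Hence

$$D_j(x^j)=0,\qquad D_j(x)\ge\tfrac\zeta2\|x-x^j\|^2,\qquad\|\nabla D_j(x)\|\le(t+l_g)\|x-x^j\|.$$

Since $\alpha=1/\rho$, the point $y^{j+1}$ minimizes $V_k(x^j,\cdot)$. Each cycle therefore lowers $V_k$ by at least $\frac\zeta2\|\Delta x^{j+1}\|^2$. By (4), $V_k$ is bounded below, so $\Delta x^j\to0$ and $\nabla_wh_k(x^j,y^j)=-\nabla D_{j-1}(x^j)\to0$. This gradient is a Lipschitz function of $x^j$ minus $\rho A^\top y^j$, so Assumption 2 gives $\Delta y^j\to0$. At $(x^j,y^j)$ the distance in (5) is at most $\|\Delta y^{j+1}\|$. Thus (5) holds for all large $j$.

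## 4. Convergence Analysis of IALM.

Let $c_1:=(\mu+l_f)/\gamma$, $c_2:=\mu/\gamma$ and $c:=c_1+c_2$. We require only

$$\rho>\frac{2c^2}{\mu},\qquad \sum_k\epsilon_k^2<\infty. \tag{10}$$

The setting of [9] is

$$\rho>\max\Big\{\frac{16(c_1^2+c_2^2)}{\mu},\frac{6l_f}{\gamma^2}\Big\},\qquad \frac{\epsilon_{k+1}}{\epsilon_k}\le\sqrt{\frac{\rho\gamma^2\eta-4}{\rho\gamma^2\eta+4}}\ \text{ for a fixed }\eta>\frac4{\rho\gamma^2}. \tag{11}$$

It implies (10), because $2c^2\le4(c_1^2+c_2^2)$ and the tolerances in (11) decay geometrically.

Throughout this section, $\{(w^k,u^k,z^k,v^k)\}$ is any sequence generated by Algorithm 1. We begin with the observation on which the proof rests.

**Lemma 2 (Multiplier Boundedness).** *For all $k\ge1$, $\ \|z^k\|\le\rho(\sqrt n\,\tau+\epsilon_{k-1})$.*

*Proof.* Write $\alpha z^k=(u^k+\alpha z^k-\bar u^k)+(\bar u^k-u^k)$. By (8) and Property 1(a), the first term lies in $[0,\tau]^n$ and the second has norm at most $\epsilon_{k-1}$. ∎

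**Lemma 3 (Bounded Iterates and Vanishing Steps).** *Under Assumptions 1–3 and (10), the sequence is bounded, and $\Delta w^k$, $\Delta u^k$ and $\Delta z^k$ tend to zero.*

*Proof.* Put

$$W_N:=\Big(\sum_{k=1}^N\|\Delta w^k\|^2\Big)^{1/2},\qquad Z_N:=\Big(\sum_{k=1}^N\|\Delta z^k\|^2\Big)^{1/2}.$$

Subtract the vectors in (7) at indices $k$ and $k-1$. Assumptions 1 and 2 give

$$\|\Delta z^k\|\le c_1\|\Delta w^k\|+c_2\|\Delta w^{k-1}\|+\frac{\epsilon_{k-1}+\epsilon_{k-2}}\gamma\qquad(k\ge2). \tag{12}$$

By the triangle inequality in $\mathbb R^N$, we get $Z_N\le cW_N+C$ with $C:=\|\Delta z^1\|+\frac2\gamma(\sum_k\epsilon_k^2)^{1/2}$.

By (9), replacing $z^{k-1}$ with $z^k$ on the left of (6) adds $\|\Delta z^k\|^2/\rho$. Summing over $k=1,\dots,N$ therefore gives

$$\mathcal L_\rho(w^N,u^N,z^N)+\frac\mu2W_N^2-\frac1\rho Z_N^2\le\mathcal L_\rho(w^0,u^0,z^0).$$

With (4) and the bound on $Z_N$, this yields

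$$f(w^N)+\Big[\frac\mu2W_N^2-\frac1\rho(cW_N+C)^2\Big]\le\mathcal L_\rho(w^0,u^0,z^0)+\frac{\|z^N\|^2}{2\rho}. \tag{13}$$

The right side is bounded by Lemma 2. By (10), the bracket is a quadratic in $W_N$ with positive leading coefficient. Both terms on the left are bounded below, so each is also bounded above. Hence $\{W_N\}$ is bounded, and so is $\{w^N\}$ by coercivity.

It follows that $\{Z_N\}$ is bounded too, so $\Delta w^k\to0$ and $\Delta z^k\to0$. Finally, (9) shows that $\{u^k\}$ is bounded and $\Delta u^k\to0$. ∎

Our first theorem contains [9, Theorem 6].

**Theorem 1 (Subsequence Convergence).** *Under Assumptions 1–3 and (10), every accumulation point $(w^*,u^*,z^*,v^*)$ has $v^*=w^*$, and $(w^*,u^*,z^*)$ is P-stationary.*

*Proof.* We have $v^k=w^k$, and $\Delta w^k$, $\Delta z^k$ and $\epsilon_k$ tend to zero. Pass to the limit in (7), (8) and (9) along a convergent subsequence. Since the graph of $\operatorname{Prox}$ is closed, we obtain the three conditions in (3). ∎

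For the main theorem we add one hypothesis.

**Assumption 4.** *$f$ is strictly convex.*

A strongly convex $f$ satisfies Assumptions 3 and 4, and (11) implies (10). The following theorem therefore contains [9, Theorem 7].

**Theorem 2 (Whole Sequence Convergence).** *Under Assumptions 1–4 and (10), every sequence generated by IALM converges:*

$$(w^k,u^k,z^k,v^k)\to(w^*,u^*,z^*,w^*).$$

*The triplet $(w^*,u^*,z^*)$ is P-stationary, and $(w^*,u^*)$ is a strict local minimizer of (2).*

*Proof.* By Lemma 3 and (8), $\|\Delta\bar u^k\|<\tau$ for all large $k$. By Property 1(c), each component of $\bar u^k$ lies in $(-\infty,0]$ or in $[\tau,\infty)$, and a step shorter than $\tau$ cannot lead from one half-line to the other. So each component eventually stays in one of these closed half-lines. Since $u^k-\bar u^k\to0$, the set $S(u^*)$ is the same for all accumulation points.

Let $(w^*,u^*,z^*)$ and $(w',u',z')$ be accumulation points of $\{(w^k,u^k,z^k)\}$. Both are P-stationary by Theorem 1. If $w'\ne w^*$, Lemma 1(i) gives both $f(w')>f(w^*)$ and $f(w^*)>f(w')$, which is impossible. So $w'=w^*$, and then (3) and Assumption 2 give $u'=u^*$ and $z'=z^*$.

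The sequence is bounded and has only one accumulation point, so it converges. Lemma 1(ii) shows that $(w^*,u^*)$ is a strict local minimizer. ∎

**Remark 2.** Estimate (12) is the standard one from [2, 3, 5, 9]. Estimating the dual ascent cumulatively, rather than step by step, also occurs in [6]. The remaining parts of the two proofs compare as follows.

| Goal | In [9] | Here |
|---|---|---|
| Bounded multipliers | Deduced from bounded primal iterates | Read off the stopping criterion |
| Bounded primal iterates | Lemma 5: bound $z^k$ by $\nabla f(w^k)$ and absorb it with the descent lemma, using $\rho>6l_f/\gamma^2$ | Inequality (13) |
| Vanishing steps | Lemmas 4 and 6: a monotone Lyapunov sequence with tuned weights $\beta,\eta$ and geometric tolerances | Inequality (13) |
| A single limit | KKT systems of up to $2^n$ convex programs and a cited theorem on isolated accumulation points | The gap $(0,\tau)$ and Lemma 1 |
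| Local minimality | Cited from [12] | Lemma 1 |

**Remark 3.** The introduction of [9] describes accumulation points as local minimizers under coercivity alone. Its Theorem 6 asserts only P-stationarity, and local minimality can indeed fail. Take $n=p=1$, $A=1$, $b=-1$ and $f(w)=w^2/4+\cos w$. The constant sequence $(0,-1,0,0)$ obeys Algorithm 1, yet $w=0$ is a strict local maximizer of (1).

## 5. Applications.

The models treated in [9] are the support vector machine, its twin variant, multi-label classification, and ridge regression with maximum rank correlation. In each, $f$ is a quadratic with positive definite Hessian. Theorem 2 therefore applies whenever $A$ has full row rank and (10) holds.

For example, the support vector machine with data matrix $X$ and labels $y\in\{-1,1\}^n$ has

$$f(w)=\tfrac12\|w\|^2,\qquad A=-\operatorname{Diag}(y)X,\qquad b=(1,\dots,1)^\top.$$

With $\mu=1/2$, condition (10) asks for $\rho>16/\gamma^2$, whereas (11) asks for $\rho>80/\gamma^2$.

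## 6. Conclusion.

The global convergence of IALM follows from one summed inequality and the three conditions of Property 1. Bounded displacement controls the multipliers, complementarity gives the comparison lemma, and the gap fixes the sign pattern. These facts recover the main theorem of Zhang and Xiu in full, under weaker hypotheses and without an auxiliary Lyapunov sequence.
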